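# On the Limits of Order Equivalence between Alignment Similarities, Distances and Metrics on Sequences and Trees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Similarity, Distance, Metric, Tree, Sequence.

**Abstract:** Emms and Franco-Penya showed by example that the neighbour-orderings of an alignment-based similarity need not be reproducible by an alignment-based distance with equal insertion and deletion costs. We replace their example by an exact criterion, and extend the obstruction to arbitrary metrics. The setting is global alignment over a finite alphabet with per-node costs, and orderings are compared on all sequences or on all ordered trees. (1) We determine which similarity tables have their neighbour-orderings reproduced by such a distance. On trees we also find all the distance tables which reproduce them. (2) Suppose that a similarity table is symmetric, has a positive match score, and makes every item its own unique nearest neighbour. Then every metric which reproduces its neighbour-orderings, alignment-based or not, is bounded. Moreover it places all pairs, other than near-duplicates, at least half its diameter apart, and the constant one half is optimal. (3) For every table which makes each item its own unique nearest neighbour, we find the best factor within which a metric can approximate the neighbour-orderings without some single edit spanning a fixed fraction of the diameter at every large size. Symmetrising a cost-table attains this factor.

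## 1 TREE DISTANCE, SIMILARITY AND METRICS

Sequences and trees are commonly compared by aligning them, and then either maximising a similarity or minimising a distance. Many methods of retrieval and classification use only the resulting order of the candidates, while the usual methods of speeding them up need a metric. So it matters which orderings survive the passage from a similarity to a distance.

Emms and Franco-Penya (2012) showed that some do not. They exhibited similarities, on a one-letter alphabet, whose neighbour-orderings cannot be obtained from any alignment-based distance with equal insertion and deletion costs. This leaves three questions. Exactly which similarities behave like this? Can the difficulty be avoided by a metric of some other kind, such as a normalised distance or an embedding into a vector space? And how closely can the orderings be approximated? Section 3 answers the first question and Section 4 the other two.

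We first fix the measures. Trees are finite, non-empty, ordered, and labelled from a finite alphabet $\Sigma$, and $|S|$ is the number of nodes of $S$. Sequences are identified with vertical trees. The tree $a^nS$ is obtained by stacking $n$ nodes labelled $a$ above the root of $S$. Throughout, $\mathcal X$ is either the set of all trees or the set of all sequences, and **a result holds for both choices unless it is stated for trees**.

A *Tai mapping* $\alpha:S\to T$ is a partial one-to-one map between nodes which preserves and reflects ancestry and left-to-right order (Tai, 1979). Subsets, inverses and compositions of Tai mappings are Tai mappings. A pair of $\alpha$ with labels $x,y$ is a *swap* $(x,y)$, also called a *match* if $x=y$. An unmapped node of $S$ with label $x$ is a *deletion* $(x,\lambda)$. An unmapped node of $T$ with label $y$ is an *insertion* $(\lambda,y)$.

**Definition 1** (Tai-distance). A *distance table* $C^\Delta$ gives a non-negative cost to each swap, deletion and insertion. The distance $\Delta(S,T)$ is the least total cost of a Tai mapping from $S$ to $T$.

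**Definition 2** (Tai-similarity). A *similarity table* $C^\Theta$ consists of real swap scores $s(x,y)$, deletion penalties $d(x)\ge0$ and insertion penalties $e(y)\ge0$. The similarity $\Theta(S,T)$ is the greatest value, over Tai mappings from $S$ to $T$, of the sum of the swap scores minus the sum of the penalties.

A table of either kind is *gap-symmetric* if each label has equal deletion and insertion entries. It is *symmetric* if its swap entries are symmetric as well. A *metric* will mean any function $D$ on $\mathcal X\times\mathcal X$ which satisfies the metric axioms. It need have no connection with alignments.

### 1.1 Exact and Approximate Order-equivalence

The exact notions are those of Emms and Franco-Penya, applied here to any function.

**Definition 3** (N- and P-dual). A real function $D$ on $\mathcal X\times\mathcal X$ is an *N-dual* of $\Theta$ if, for all $S,T,U$,
$$\Theta(S,T)\ge\Theta(S,U)\iff D(S,T)\le D(S,U).$$
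It is a *P-dual* if, for all $S,T,U,V$,
$$\Theta(S,T)\ge\Theta(U,V)\iff D(S,T)\le D(U,V).$$

Under a metric each item is its own unique nearest neighbour. A similarity must share this property if it is to have a metric N-dual.

**Definition 4** (loss, proper table). The *loss* of $T$ as a neighbour of $S$ is
$$L(S,T)=\Theta(S,S)-\Theta(S,T).$$
The table $C^\Theta$ is *proper* if $L(S,T)>0$ whenever $S\ne T$.

**Definition 5** ($r$-approximate N-dual). Let $C^\Theta$ be proper and $r\ge1$. A function $D$ is an *$r$-approximate N-dual* if, for all $S,T,U$,
$$r\,L(S,T)<L(S,U)\ \Longrightarrow\ D(S,T)<D(S,U).\tag{1}$$

Equivalently, in any finite set of candidates, every $D$-nearest one has loss at most $r$ times the least loss. An N-dual is a $1$-approximate N-dual.

In these terms, Theorems 5 and 6 of (Emms and Franco-Penya, 2012) say that some similarity has no P-dual Tai-distance, and that some similarity has no gap-symmetric N-dual Tai-distance. We prove the following.

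- A gap-symmetric N-dual Tai-distance exists if and only if $s(x,y)\le e(x)-d(x)$ for all $x,y$ (Theorem 3). On trees, all N- and P-dual tables are determined (Theorem 5).
- Let the table be proper and symmetric, with some $s(a,a)>0$. Then every metric N-dual $D$ is bounded, and
$$L(S,T)>e(a)+\frac{e(a)^2}{s(a,a)}\quad\Longrightarrow\quad D(S,T)\ge\tfrac12\sup D .$$
This is a case of Theorem 6, the main result, which also covers approximate duals. Theorem 8 shows that $\frac12$ is optimal, and determines which tables have metric N-duals on trees.
- Every proper table has an explicit threshold $\rho$ for approximation (Theorem 9). For $r<\rho$, every metric $r$-approximate N-dual is *flat*: at every large size, some single edit spans a fixed fraction of the diameter. For $r\ge\rho$ there is one which is not flat.

The following table will serve as a running example.

**Example 1.** Matches score $1$, other swaps score $-1$, and every deletion and insertion penalty is $1$.

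## 2 REDUCED COST-TABLES

It is convenient to charge every node as if it were unmapped, and to record what is gained by mapping a pair. The *reduced form* of $C^\Theta$ is $(w,d,e)$, where
$$w(x,y)=\max\{0,\ s(x,y)+d(x)+e(y)\}.$$
The *reduced form* of $C^\Delta$ is $(w',d',e')$, where $d'(x)=C^\Delta(x,\lambda)$, $e'(y)=C^\Delta(\lambda,y)$ and
$$w'(x,y)=\max\{0,\ d'(x)+e'(y)-C^\Delta(x,y)\}.$$
A function of one label is extended to trees by summing over nodes. Let $W(S,T)$ be the greatest sum of $w$ over the pairs of a Tai mapping from $S$ to $T$, and define $W'$ from $w'$ in the same way.

**Lemma 1.** *We have*
$$\Theta(S,T)=W(S,T)-d(S)-e(T),\qquad \Delta(S,T)=d'(S)+e'(T)-W'(S,T).$$
*A non-negative triple $(w',d',e')$ is the reduced form of a distance table if and only if $w'(x,y)\le d'(x)+e'(y)$ for all $x,y$.*

**Proof of Lemma 1.** The similarity score of a mapping is the sum of $s(x,y)+d(x)+e(y)$ over its pairs, minus $d(S)+e(T)$. Pairs with a negative summand can be removed, so replacing each summand by its positive part leaves the maximum unchanged. The argument for $\Delta$ is the same.

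The stated inequality is necessary because costs are non-negative. If it holds, the swap costs $d'(x)+e'(y)-w'(x,y)$ give the required table. □

Put
$$F(S,T)=W(S,T)-e(T),\qquad F'(S,T)=W'(S,T)-e'(T).$$
Then $\Delta$ is an N-dual of $\Theta$ exactly when $F(S,\cdot)$ and $F'(S,\cdot)$ induce the same ordering for every $S$.

The loss has a table of its own. Put $p(x)=w(x,x)-e(x)$, and define
$$\ell(x,\lambda)=p(x),\qquad \ell(\lambda,y)=e(y),\qquad \ell(x,y)=p(x)+e(y)-w(x,y).$$
Note that $\ell(x,x)=0$. The next lemma is a version of the conversion of Stojmirović and Yu (2009).

**Lemma 2.** *$C^\Theta$ is proper if and only if $\ell(u,v)>0$ for all distinct $u,v\in\Sigma\cup\{\lambda\}$. In that case $p(x)=s(x,x)+d(x)$, the loss $L$ is the Tai-distance of the table $\ell$, and*
$$L(S,T)=p(S)+e(T)-W(S,T).\tag{2}$$

**Proof of Lemma 2.** Lemma 1 gives $L(x,xx)=e(x)$, $L(xx,x)=p(x)$ and $L(x,y)=\ell(x,y)$. So the condition is necessary.

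Suppose that it holds. Then $w(x,x)>0$, so $p(x)=s(x,x)+d(x)$. Also $\ell$ is a distance table with reduced form $(w,p,e)$, so its Tai-distance is $p(S)-F(S,T)$. This vanishes at $T=S$, and therefore equals $F(S,S)-F(S,T)=L(S,T)$. A mapping of cost zero has no deletions, insertions or changes of label, so exists only if $S=T$. □

In terms of the original entries, a table is proper exactly when $e(x)>0$, $s(x,x)+d(x)>0$ and $s(x,x)>s(x,y)$ for all $x$ and all $y\ne x$.

For a proper table, let $\eta$ and $H$ be the least and greatest positive entries of $\ell$. Then
$$\eta\,\big||S|-|T|\big|\le L(S,T)\le H(|S|+|T|).\tag{3}$$
Also, a pair with loss at most $K$ differs by at most $K/\eta$ edits. This is the sense in which such pairs are near-duplicates.

Call $C^\Theta$ *reversible* if $w$ is symmetric. Every symmetric table is reversible. For a proper reversible table $W$ is symmetric, and (2) gives
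$$L(T,S)-L(S,T)=\big(p(T)-e(T)\big)-\big(p(S)-e(S)\big).\tag{4}$$

**Example 1 revisited.** The table is proper and reversible. An insertion loses $1$. A deletion loses $2$, because a match is forfeited as well as a penalty paid. A change of label loses $2$.

## 3 NEIGHBOUR AND PAIR ORDERING BY TAI-DISTANCE

### 3.1 Which Similarities Have Duals

**Theorem 3.** *Let $C^\Theta$ be any similarity table.*

*(i) Some Tai-distance is an N-dual of $\Theta$.*

*(ii) Some gap-symmetric Tai-distance is an N-dual of $\Theta$ if and only if*
$$s(x,y)\le e(x)-d(x)\quad\text{for all }x,y\in\Sigma.\tag{5}$$

*(iii) Some Tai-distance is a P-dual of $\Theta$ if and only if $s(x,y)\le0$ for all $x,y\in\Sigma$.*

Parts (i) and (iii) are small extensions of known observations (see Section 5), and are included to complete the picture.

**Proof of Theorem 3.** (i) Apply Lemma 1 to the triple $(w,d',e)$ with $d'(x)=\max_y w(x,y)$. This gives a distance table with $F'=F$.

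(ii) Condition (5) is equivalent to $w(x,y)\le e(x)+e(y)$ for all $x,y$. If it holds, the triple $(w,e,e)$ gives a gap-symmetric table with $F'=F$.

Now suppose that (5) fails at $x,y$, and that a gap-symmetric N-dual exists. We derive a contradiction using only sequences. Write
$$g(z)=w(x,z)-e(z),\qquad g'(z)=w'(x,z)-e'(z).$$
The failure of (5), and Lemma 1 with $d'=e'$, give
$$g(y)>e(x),\qquad g'(y)\le e'(x).\tag{6}$$

*Case (a): $g(x)>0$.* Choose positive integers $j,k$ with $k\,g(y)>j\,g(x)>k\,e(x)$, and take $n>\max\{j,k\}$. For the query $x^n$ we have:

| $T$ | $y^k$ | $x^j$ | $x^{n+k}$ | $x^{n-j}$ |
|---|---|---|---|---|
| $F(x^n,T)$ | $k\,g(y)$ | $j\,g(x)$ | $n\,g(x)-k\,e(x)$ | $(n-j)\,g(x)$ |

The same formulas hold with primes. Now $F$ strictly prefers $y^k$ to $x^j$, and $x^{n+k}$ to $x^{n-j}$. So $F'$ does too, and $k\,g'(y)>j\,g'(x)>k\,e'(x)$. This contradicts (6).

*Case (b): $g(x)\le0$.* Then $w(x,x)\le e(x)<g(y)\le w(x,y)$, and so
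$$F(x,xy)=g(y)-e(x)>0\ge g(x)=F(x,x).$$
Hence $F'(x,xy)>F'(x,x)$, that is,
$$\max\{w'(x,x),w'(x,y)\}-e'(y)>w'(x,x).$$
This forces $w'(x,y)>w'(x,x)$. Therefore the identity
$$F(xx,yyx)-F(xx,y)=g(y)-e(x)$$
holds both with and without primes. By (6) the difference is positive without primes and non-positive with them, again a contradiction.

(iii) If $s\le0$, the triple $(w,d,e)$ gives $\Delta=-\Theta$. If $s(x,y)>0$, then $\Theta(xx,yy)=2s(x,y)>\Theta(x,y)$. But every Tai-distance has $\Delta(xx,yy)=2\Delta(x,y)\ge\Delta(x,y)$. □

So a gap-symmetric similarity has a gap-symmetric N-dual Tai-distance only when it is already the negation of one. A single positive swap score rules such a dual out.

### 3.2 Which Distances Are Duals

On trees, the entries of a table can be examined independently of one another, by using forests whose shapes can hardly be aligned.

Fix $k$, labels $x_1,\dots,x_k$, and integer multiplicities $a_1,\dots,a_k\ge0$. The *block tree* at scale $n$ has a root with some fixed label. Below the root hang $k$ blocks, from left to right. Block $i$ consists of $a_in^i$ vertical chains, each of $n^{k-i}$ nodes labelled $x_i$. It therefore has $a_in^k$ nodes.

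**Lemma 4.** *Let $S_n$ and $T_n$ be the block trees at scale $n$ with data $(x_i,a_i)_{i\le k}$ and $(y_i,b_i)_{i\le k}$. Then, for any non-negative $w$,*
$$\lim_{n\to\infty}n^{-k}\,W(S_n,T_n)=\sum_{i=1}^k\min\{a_i,b_i\}\,w(x_i,y_i).$$

The proof is in the Appendix.

**Theorem 5.** *On trees, $\Delta$ is an N-dual of $\Theta$ if and only if $(w',e')=\kappa(w,e)$ for some $\kappa>0$. It is a P-dual if and only if $(w',d',e')=\kappa(w,d,e)$ for some $\kappa>0$.*

**Proof of Theorem 5.** Both conditions are sufficient by Lemma 1. For necessity, read any value of $w,d,e$ or $w',d',e'$ with an argument $\lambda$ as $0$.

Suppose that $\Delta$ is an N-dual. Index the blocks by $(x,y)\in(\Sigma\cup\{\lambda\})\times\Sigma$. Let $\xi$ be the vector with entries $w(x,y)-e(y)$, and define $\xi'$ likewise. The map $(w,e)\mapsto\xi$ is linear and one-to-one, so it suffices to show that $\xi'=\kappa\xi$ with $\kappa>0$.

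Take non-negative integer vectors $b,\tilde b$, and let $M$ be an integer bounding their entries. In block $(x,y)$, give the query $S_n$ the label $x$ and multiplicity $M$ if $x\in\Sigma$, and multiplicity $0$ if $x=\lambda$. Give the target $T_n^b$ the label $y$ and multiplicity $b_{xy}$. By Lemma 4,
$$n^{-k}F(S_n,T^b_n)\to\langle\xi,b\rangle,\qquad n^{-k}F'(S_n,T^b_n)\to\langle\xi',b\rangle,$$
and likewise for $\tilde b$. Every integer vector $z$ has the form $b-\tilde b$, so N-duality gives
$$\langle\xi,z\rangle>0\ \Longrightarrow\ \langle\xi',z\rangle\ge0 .$$
By scaling and continuity this holds for all real $z$. If $\xi\ne0$, it follows that $\xi'=\kappa\xi$ with $\kappa\ge0$.

The limits also show that $\xi=0$ exactly when every query ties all its neighbours, and likewise for $\xi'$. N-duals share this property. Hence either both vectors vanish, and we may take $\kappa=1$, or neither does, and $\kappa>0$.

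For a P-dual, index the blocks by all pairs $(x,y)\ne(\lambda,\lambda)$ over $\Sigma\cup\{\lambda\}$, and put $\xi_{xy}=w(x,y)-d(x)-e(y)$. In block $(x,y)$, give the source the label $x$ and the target the label $y$, both with multiplicity $b_{xy}$, leaving empty any block whose label would be $\lambda$. Then $n^{-k}\Theta\to\langle\xi,b\rangle$ and $-n^{-k}\Delta\to\langle\xi',b\rangle$. The same argument now applies to pairs. □

**Remark.** Branching is needed here. Take one label, $e=1$ and any $0\le w<1$. Then $F(a^n,a^m)=w\min\{n,m\}-m$ decreases strictly with $m$. So the neighbour-orderings of sequences alone do not determine $w$.

## 4 NEIGHBOUR ORDERING BY ARBITRARY METRICS

### 4.1 The Collapse of Metric Duals

For a proper table and a label $a$, put
$$\rho_a=\frac{p(a)}{e(a)}=\frac{s(a,a)+d(a)}{e(a)}.$$
For a gap-symmetric table, $\rho_a>1$ says just that $s(a,a)>0$.

When $\rho_a>1$, deleting $t$ nodes labelled $a$ loses as much as inserting about $\rho_at$ of them. Since a metric is symmetric, this comparison can be iterated. It produces ever longer steps whose metric lengths never increase.

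**Theorem 6.** *Let $C^\Theta$ be proper, let $a$ be a label, and let $1\le r<\rho_a$. Let $k$ be a positive integer with $r^{k+1}<\rho_a^{\,k-1}$, and put*
$$K=\frac{r\,p(a)}{\rho_a-r}.$$
*Let $D$ be any metric on $\mathcal X$ which is an $r$-approximate N-dual of $\Theta$.*

*(i) $D$ is bounded.*

*(ii) If $C^\Theta$ is reversible, then $D(S,T)\ge\frac1k\sup D$ whenever $L(S,T)>K$.*

Such a $k$ always exists. For $r=1$, and in particular for exact N-duals, we can take $k=2$.

**Proof of Theorem 6.** Write $p_a=p(a)$, $e_a=e(a)$ and $q=\rho_a/r$. The hypotheses give
$$q>1,\qquad q^k>r\rho_a,\qquad K=\frac{p_a}{q-1}>re_a .$$
Fix $S,T$ with $L(S,T)>K$. If the table is not reversible, take $S=a$ and let $T$ be a sufficiently long power of $a$. Put $\delta=D(S,T)$. Both parts follow if we show that $D(U,V)\le k\delta$ for all $U,V$.

Let $S_n=a^nS$. For $n<m$, inserting or deleting the extra nodes gives
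$$L(S_n,S_m)\le e_a(m-n),\qquad L(S_m,S_n)\le p_a(m-n),\tag{7}$$
$$L(S_n,S_{m+1})\le L(S_n,S_m)+e_a.\tag{8}$$
A mapping from $S_n$ to $S_m$ has at most $2|S|$ pairs which use a node of either copy of $S$. It has at most $n$ other pairs, and each of those has weight $w(a,a)=p_a+e_a$. Since $p(S_n)\ge np_a$ and $e(S_m)\ge me_a$, equation (2) gives
$$L(S_n,S_m)\ge e_a(m-n)-2|S|\max w.\tag{9}$$
Finally,
$$L(S_m,S_n)=L(S_n,S_m)+(p_a-e_a)(m-n).\tag{10}$$
This is (4) when the table is reversible, and follows directly from (2) when $S=a$.

*Step 1: a rapidly growing chain with links shorter than $\delta$.* Start with $n_0=0$ and $b_0=L(S,T)$. Given $n_i$ and $b_i>K$, let $n_{i+1}$ be the largest $m>n_i$ with
$$rL(S_{n_i},S_m)<b_i.$$
It exists, because $m=n_i+1$ qualifies by (7), and large $m$ do not by (9). Put
$$t_i=n_{i+1}-n_i,\qquad f_i=L(S_{n_i},S_{n_{i+1}}),\qquad b_{i+1}=L(S_{n_{i+1}},S_{n_i}).$$
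By maximality and (8),
$$b_i/r-e_a\le f_i<b_i/r.\tag{11}$$
By (10), (7) and (11),
$$b_{i+1}=f_i+(\rho_a-1)e_at_i\ge\rho_af_i\ge qb_i-p_a .$$
Thus $b_{i+1}-K\ge q(b_i-K)$. So the construction continues indefinitely, and $b_i\to\infty$.

Apply (1) to the inequality $rf_i<b_i$, with query $S_{n_i}$. For $i=0$ it gives $D(S_{n_0},S_{n_1})<\delta$. For $i\ge1$ it gives $D(S_{n_i},S_{n_{i+1}})<D(S_{n_i},S_{n_{i-1}})$. By symmetry of $D$, every link of the chain is shorter than $\delta$. The triangle inequality then gives
$$D(S_{n_i},S_{n_{i+k}})\le k\delta\quad\text{for all }i.\tag{12}$$

We also need the rate of growth. By (7), (9) and (10), we have $f_i=e_at_i+O(1)$ and $b_{i+1}=p_at_i+O(1)$, with constants independent of $i$. In particular $t_i\to\infty$. By (11), $t_{i+1}=qt_i+O(1)$, and summing gives $n_{i+1}=qn_i+O(i)$. Since $n_i/i\to\infty$, it follows that $n_{i+1}/n_i\to q$, and so
$$n_{i+k}/n_i\to q^k.\tag{13}$$

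*Step 2: every pair is closer than one of the pairs in (12).* Fix $U,V$. Choose $\gamma$ with $r\rho_a<\gamma<q^k$. Then choose $J$ so large that the numbers
$$\tau_j=\frac{\gamma^j-1}{\gamma^J-1}\qquad(0\le j\le J+1)$$
satisfy $\tau_{J+1}<q^k$. This is possible because $\tau_{J+1}\to\gamma$ as $J\to\infty$. We have
$$\tau_0=0,\qquad\tau_J=1,\qquad\tau_{j+1}-\tau_j=\gamma(\tau_j-\tau_{j-1}).$$

For large $i$, put $N=n_i$ and
$$Y_0=U,\qquad Y_j=S_{\lfloor\tau_jN\rfloor}\ \ (1\le j\le J),\qquad Y_{J+1}=S_{n_{i+k}}.$$
By (13), $n_{i+k}\ge\tau_{J+1}N$ once $i$ is large. So for $1\le j\le J$,
$$L(Y_j,Y_{j-1})\le p_a(\tau_j-\tau_{j-1})N+O(1),$$
$$L(Y_j,Y_{j+1})\ge\gamma e_a(\tau_j-\tau_{j-1})N-O(1).$$
The first bound comes from (7), or from the empty mapping when $j=1$. The second comes from (9).

Since $\gamma e_a>rp_a$, for large $i$ we have $rL(Y_j,Y_{j-1})<L(Y_j,Y_{j+1})$ for all $1\le j\le J$. By (3), we also have $rL(U,V)<L(U,Y_1)$ for large $i$. Now (1), symmetry and (12) give
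$$D(U,V)<D(Y_0,Y_1)<D(Y_1,Y_2)<\dots<D(Y_J,Y_{J+1})\le k\delta.\qquad\square$$

**Example 1 revisited again.** Here $\rho_a=2$, and $K=2$ for $r=1$. For an exact metric N-dual $D$, even near-duplicates are no exception. If $S\ne T$, then (3), (7) and (10) give
$$L(S,T)\ge1=L(S,aS),\qquad L(aS,S)=2=L(aS,a^3S),\qquad L(a^3S,aS)=4>K.$$
Hence
$$D(S,T)\ge D(S,aS)=D(aS,a^3S)\ge\tfrac12\sup D.$$
So in every metric with the neighbour-orderings of this similarity, all non-zero distances lie within a factor of two of each other.

### 4.2 Exact Metric Duals

To construct metrics we use the following lemma, which is proved in the Appendix.

**Lemma 7.** *Let $C^\Delta$ be symmetric, with $C^\Delta(u,v)>0$ for all distinct $u,v\in\Sigma\cup\{\lambda\}$. Then there is $c>0$ such that*
$$D(S,S)=0,\qquad D(S,T)=\log\big(c\,\Delta(S,T)\big)\quad(S\ne T)$$
*defines an unbounded metric.*

**Theorem 8.** *(i) On trees, $\Theta$ has a metric N-dual if and only if $C^\Theta$ is proper and reversible. On sequences these conditions are sufficient.*

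*(ii) For a proper reversible table, the following are equivalent:*

- *(a) there is an unbounded metric N-dual;*
- *(b) there is a gap-symmetric N-dual Tai-distance;*
- *(c) $\rho_x\le1$ for every label $x$.*

*(iii) For a proper reversible table with some $\rho_a>1$, the constant $\frac12$ which Theorem 6 gives for metric N-duals cannot be increased, however large $K$ is made.*

**Proof of Theorem 8.** (i) Let the table be proper and reversible. The function
$$G(S,T)=e(S)+e(T)-W(S,T)$$
is symmetric, and is an N-dual because it equals $e(S)-F(S,T)$. Take an increasing bijection $\varphi:\mathbb R\to(1,2)$. Put $D_0(S,T)=\varphi(G(S,T))$ for $S\ne T$, and $D_0(S,S)=0$. This is a metric, because its non-zero values lie in $(1,2)$. It is an N-dual, because both $\Theta$ and $D_0$ rank $S$ strictly first among the neighbours of $S$, and they agree on the rest.

Conversely, let $D$ be a metric N-dual on trees. Properness is immediate. Suppose that $w(x,y)>w(y,x)$. Form three block trees at scale $n$ with the following labels, where a dash denotes multiplicity $0$ and the other multiplicities are $1$:
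$$R_0=(x,y,-),\qquad R_1=(y,-,x),\qquad R_2=(-,x,y).$$
All three have the same value of $e$. Taking indices modulo $3$, Lemma 4 gives
$$n^{-3}W(R_i,R_{i+1})\to w(x,y),\qquad n^{-3}W(R_i,R_{i-1})\to w(y,x).$$
So for large $n$ we have $D(R_i,R_{i+1})<D(R_i,R_{i-1})$ for each $i$. Summing over $i$ contradicts the symmetry of $D$.

(ii) Theorem 6 shows that (a) implies (c). Condition (5) with $y=x$ shows that (b) implies (c).

Assume (c). Consider the table with gap costs $e(x)$ and swap costs
$$e(x)+e(y)-w(x,y)=\ell(x,y)+e(x)-p(x)\ge\ell(x,y).$$
It is symmetric, non-negative, and positive off the diagonal. Its Tai-distance is $G$, which proves (b). Lemma 7 turns $G$ into an unbounded metric, and this is an N-dual for the same reason as $D_0$. That proves (a).

(iii) We have $\sup D_0=2$, since $G(a,a^m)\to\infty$. Given any $K$, fix $t\ge1$ with $t\,e(a)>K$. Then $L(a^n,a^{n+t})=t\,e(a)>K$ for every $n$, while
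$$G(a^n,a^{n+t})=t\,e(a)-n\big(p(a)-e(a)\big)\to-\infty .$$
So $D_0(a^n,a^{n+t})\to1$. □

### 4.3 The Best Approximation

Theorem 6 exploits the asymmetry between deletion and insertion. Swaps can also be asymmetric in loss, even for a symmetric table, when two labels have different match scores. For a proper table put
$$\rho=\max\left\{\frac{\ell(v,u)}{\ell(u,v)}:\ u,v\in\Sigma\cup\{\lambda\},\ u\ne v\right\}\ \ge1.$$
This is the exact threshold for the following kind of degeneracy.

**Definition 6** (flat metric). A metric $D$ on $\mathcal X$ is *flat* if there is $\varepsilon>0$ with the following property. For every sufficiently large $n$, there are sequences $P,Q$ with lengths in $[n,2n]$, differing by one insertion, deletion or change of label, such that
$$D(P,Q)\ge\varepsilon\max\{D(U,V):\ U,V\in\mathcal X,\ |U|,|V|\le2n\}.$$

For comparison, under unit-cost edit distance a single edit spans only a fraction $O(1/n)$ of this diameter. More generally, a metric is not flat if it is unbounded and its values on single edits are bounded.

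**Theorem 9.** *Let $C^\Theta$ be proper and $r\ge1$.*

*(i) If $r\ge\rho$, the Tai-distance $\Delta^*$ of the table $\ell^*(u,v)=\ell(u,v)+\ell(v,u)$ is an $r$-approximate N-dual. So is some metric which is not flat.*

*(ii) If $r<\rho$, every metric $r$-approximate N-dual is flat. Moreover, no Tai-distance with a symmetric table and zero match costs is an $r$-approximate N-dual.*

**Proof of Theorem 9.** (i) Entry by entry, $(1+\rho^{-1})\ell\le\ell^*\le(1+\rho)\ell$. The same inequalities therefore hold between $L$ and $\Delta^*$. If $rL(S,T)<L(S,U)$, then
$$\Delta^*(S,T)\le(1+\rho)L(S,T)<(1+\rho^{-1})L(S,U)\le\Delta^*(S,U).$$
Lemma 7 gives an unbounded metric with the same orderings as $\Delta^*$. Matches cost nothing under $\ell^*$, so this metric is bounded on single edits, and is not flat.

(ii) Let $D$ be a metric satisfying (1). Choose distinct $u,v$ with $\ell(u,v)=f$ and $\ell(v,u)=\rho f$. For $0\le j\le n$ define
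$$P_j=\begin{cases}v^{\,n+j}&\text{if }u=\lambda,\\ u^{\,2n-j}&\text{if }v=\lambda,\\ v^{\,j}u^{\,n-j}&\text{if }u,v\in\Sigma.\end{cases}$$
These sequences have lengths in $[n,2n]$, and consecutive ones differ by one edit. For $i<j$ we claim that
$$L(P_i,P_j)\le f\,(j-i),\qquad L(P_j,P_i)\ge\rho f\,(j-i).\tag{14}$$

The upper bound comes from making the $j-i$ edits. In the first two cases, the lower bound follows from the difference in lengths. In the third case, suppose that a mapping from $P_j$ to $P_i$ has $h$ swaps $(v,u)$. Counting labels, it must delete at least $j-i-h$ nodes labelled $v$, and insert at least $j-i-h$ labelled $u$. Since $w\ge0$, we have $\ell(v,\lambda)+\ell(\lambda,u)\ge\ell(v,u)$. So the mapping costs at least $(j-i)\,\ell(v,u)$, as claimed.

Let $\mu=\max_jD(P_j,P_{j+1})$. We bound the diameter in Definition 6 by a constant times $\mu$. All constants below depend only on the table and on $r$.

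*Step 1: a pair with loss of order $n$ and distance of order $\mu$.* Choose $q$ with $1<q<\rho/r$, and an integer $t_0\ge1/(\rho/r-q)$. Put
$$t_{i+1}=\lceil qt_i\rceil,\qquad j_0=0,\qquad j_{i+1}=j_i+t_i.$$
Then $qt_i\le t_{i+1}<(\rho/r)t_i$. As long as $j_{i+2}\le n$, (14) and (1) give
$$D(P_{j_{i+1}},P_{j_{i+2}})<D(P_{j_{i+1}},P_{j_i}).$$

For $n\ge t_0$, let $m$ be the largest index with $j_{m+1}\le n$. Put $A=P_{j_{m+1}}$ and $B=P_{j_m}$. By maximality,
$$n<t_0+\dots+t_{m+1}\le\frac{q}{q-1}\cdot\frac\rho r\,t_m .$$
So, for a constant $c_1>0$,
$$D(A,B)\le D(P_0,P_{t_0})\le t_0\mu,\qquad L(A,B)\ge\rho f\,t_m\ge c_1n.\tag{15}$$

*Step 2: reaching every tree of size at most $2n$.* Fix a label $a$, and write $A_h=a^hA$. Put $\theta=\eta/(2rH)$ and
$$h_0=\left\lfloor\frac{L(A,B)}{2rH}\right\rfloor,\qquad h_{i+1}=h_i+\lfloor\theta h_i\rfloor .$$
By (15), for large $n$ we have $h_0\ge c_2n$ for a constant $c_2>0$, and $\theta h_0\ge2$. Then $h_{i+1}\ge(1+\theta/2)h_i$. So there is a constant $I$ with $\eta h_I>4rHn$.

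We have $rL(A,A_{h_0})\le rHh_0<L(A,B)$. By (1) and (15), $D(A,A_{h_0})<t_0\mu$. Next, using (3),
$$rL(A_{h_i},A_{h_{i+1}})\le rH\theta h_i=\tfrac12\eta h_i<L(A_{h_i},A).$$
So $D(A_{h_i},A_{h_{i+1}})<D(A_{h_i},A)$, and the triangle inequality gives $D(A,A_{h_{i+1}})\le2D(A,A_{h_i})$. Hence $D(A,A_{h_I})\le2^It_0\mu$.

Finally, every $U$ with $|U|\le2n$ satisfies
$$rL(A,U)\le4rHn<\eta h_I\le L(A,A_{h_I}).$$
So $D(A,U)\le2^It_0\mu$, and the diameter is at most $2^{I+1}t_0\mu$. Thus $D$ is flat.

For the last assertion, suppose that a Tai-distance $\Delta$ with a symmetric table and zero match costs satisfies (1). Taking $T=S$ in (1) gives $\Delta(S,U)>0$ for $S\ne U$. Since $\Delta(x,y)\le C^\Delta(x,y)$ and $\Delta(x,xx)\le C^\Delta(\lambda,x)$, all off-diagonal entries are positive. As in (i), Lemma 7 then gives a metric which has the same orderings and is not flat. This is a contradiction. □

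For instance, suppose that every match scores $\sigma>0$, every other swap has one common smaller score, and every gap penalty is $\beta>0$. Then
$$\rho=\rho_a=1+\sigma/\beta .$$
At this factor, $\Delta^*$ approximates the neighbour-orderings. At any smaller factor, every approximating metric is subject to the collapse of Theorem 6. For Example 1 the threshold is exactly $2$.

## 5 DISCUSSION AND COMPARISONS

The closest earlier work is (Emms and Franco-Penya, 2012), which introduced N- and P-duality for alignments, following work on order equivalence for set and vector measures (Batagelj and Bren, 1995; Lesot and Rifqi, 2010). Their N-duality counterexample compares $a$ and $aaa$ as neighbours of $aa$, and the last comparison in our proof of Theorem 3(ii) is modelled on it. Their P-duality argument applies to any similarity which is unbounded above. Together with negation, it essentially gives Theorem 3(iii). Both of their results concern Tai-distances only, and neither addresses approximation. The rearrangement in Lemma 1 is of the kind long used to show that similarities and distances give the same optimal alignments (Smith and Waterman, 1981).

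Stojmirović and Yu (2009) show, under conditions on the table, that the loss $L$ on sequences is an edit distance and a quasi-metric. Emms and Franco-Penya note that this gives an asymmetric N-dual. Theorem 3(i) merely removes the conditions when no triangle inequality is wanted. Identity (4) is the property known as co-weightability (Stojmirović and Pestov, 2007).

Spiro and Macura (2004) obtain a metric from a symmetric similarity, under conditions on the table, by the formula
$$\Theta(S,S)+\Theta(T,T)-2\Theta(S,T).$$
For a proper symmetric table in our setting, this is the distance $\Delta^*$ of Theorem 9, because $\ell^*$ has reduced form $(2w,\,p+e,\,p+e)$. The guarantee in Theorem 9(i) is elementary. Theorem 9(ii) shows that it is optimal among all metrics which are not flat.

It is known that metrics can sometimes be produced from orderings alone. Skopal (2007) enforces the triangle inequality by order-preserving concave transformations, and the metrics of Lemma 7 and Theorem 8(i) use this idea. Baron and Darling (2020) show that a finite system of strict rankings comes from a metric exactly when the rankings extend to a partial order on pairs. The three-cycle in Theorem 8(i) is their smallest obstruction, here realised by trees. Our Theorem 6 complements these constructions by restricting *every* metric with the given orderings.

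Two further ideas are borrowed. Definition 5 is a fixed-query version of the ordinal relaxation of Alon et al. (2008). The doubling step in Theorem 9 follows a pattern familiar from the theory of quasisymmetric maps (Tukia and Väisälä, 1980).

Theorem 6 bears directly on search. Metric indexes discard a candidate $T$ for a query $S$ by using a third item $P$ and the bound
$$D(S,T)\ge|D(S,P)-D(P,T)|.$$
Take a proper symmetric similarity with a positive match score, any metric N-dual $D$, and a collection, including the query, whose pairwise losses exceed $K$. All distances between distinct members lie in $[R/2,R]$, where $R=\sup D$. The lower bound is then at most $R/2$, so it can never show that one candidate is farther from the query than another.

Some limits of the results should be noted. They concern measures defined on all sequences or all trees, and do not restrict a metric fitted to one finite data set. Theorem 5, and the necessity of reversibility in Theorem 8(i), are proved for trees only. In Theorem 6 the constant $1/k$ is shown to be optimal only for $r=1$, and no optimality is claimed for $K$. Local alignment and affine gap penalties are not covered.

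## APPENDIX

**Proof of Lemma 4.** For each $i$, map the first $\min\{a_i,b_i\}\,n^i$ chains of block $i$ of $S_n$, in order, onto the corresponding chains of $T_n$. This is a Tai mapping, of weight
$$n^k\sum_i\min\{a_i,b_i\}\,w(x_i,y_i).$$

For the upper bound, let $M$ bound all the multiplicities, and take any Tai mapping. At most two of its pairs involve a root. At most $\min\{a_i,b_i\}\,n^k$ pairs join block $i$ to block $i$.

Now let $i<j$, and consider the pairs joining block $i$ of either tree to block $j$ of the other. The nodes of one chain of block $i$ are pairwise related by ancestry. Their partners in block $j$ must therefore lie in a single chain, so there are at most $n^{k-j}$ of them. Block $i$ has at most $Mn^i$ chains, which gives at most $Mn^{k+i-j}\le Mn^{k-1}$ such pairs. So pairs joining blocks with different indices have total weight $O(n^{k-1})$, and the limit follows. □

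**Proof of Lemma 7.** Let $C_1$ be the table obtained by replacing every positive entry of $C^\Delta$ by $1$, and put $C_1(\lambda,\lambda)=0$. Then
$$C_1(u,v)\le C_1(u,y)+C_1(y,v),$$
because the right side is either at least $1$, or is $0$ with $u=y=v$.

The Tai-distance $\Delta_1$ of this table satisfies the triangle inequality, by the usual composition argument (Tai, 1979). Compose mappings $S\to T$ and $T\to U$. For each node of $T$, apply the inequality above to its label $y$ and the labels $u,v$ of its partners, using $\lambda$ for a missing partner. The remaining costs of the composite are the deletions of the first mapping and the insertions of the second, and these are unchanged.

Let $\eta'$ and $H'$ be the least and greatest positive entries of $C^\Delta$. Then $\eta'\Delta_1\le\Delta\le H'\Delta_1$, and $\Delta(S,T)\ge\eta'$ for $S\ne T$. For distinct $S,T,U$ it follows that
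$$\Delta(S,U)\le\frac{H'}{\eta'}\big(\Delta(S,T)+\Delta(T,U)\big)\le\frac{2H'}{\eta'^2}\,\Delta(S,T)\,\Delta(T,U).$$
Take $c=2H'/\eta'^2$. Multiplying by $c$ and taking logarithms gives the triangle inequality for $D$ on distinct trees.

For $S\ne T$ we have $c\,\Delta(S,T)\ge2$, so $D(S,T)>0$. The remaining cases of the triangle inequality are then immediate. Symmetry follows by inverting mappings. Finally $D$ is unbounded, because $\Delta(a,a^m)\ge\eta'(m-1)$. □
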